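# Decoding votes without knowing the metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** When votes have average distance at most $t$ from a ground truth ranking, one can find a ranking within distance $2t$ of the truth, provided that the metric is known. We ask what can be guaranteed by a single ranking under all neutral metrics at once. With $m$ alternatives, the factor 2 becomes nearly linear in $m$. It is $\Theta(m)$ if $t$ bounds the $p$-th power mean of the errors, for any fixed $p>1$. For the plain average it is $O(m\log m)$, and our main result is that it is superlinear. The proof constructs $m(\log m)^{1/5-o(1)}$ permutations of $m$ points whose short products determine the parity with which each permutation was used.

## 1. Introduction

Voting is often used to estimate an objectively correct ranking from noisy reports. Statistical methods for this task depend on a noise model, which the designer rarely knows. Procaccia, Shah, and Zick [11] dispense with the model by treating votes as an adversarially corrupted repetition code. They assume only that the average distance between the votes and the truth is at most $t$, and they recover a ranking within distance $2t$. The factor 2 is optimal for four standard metrics.

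Their decoder must still be told the metric, and the metric is itself an assumption about noise, because it says which mistakes are small. They observe that different metrics lead to different outputs, and they analyze the effect of misjudging $t$. The effect of not knowing the metric appears not to have been studied.

**Our approach.** We let the adversary choose the metric after the voting rule has answered. The only restriction is the one used in [11] for general lower bounds: the metric must be *neutral*, that is, independent of the names of the alternatives.

> *How small can $\alpha$ be, if every profile is to admit one ranking whose error is at most $\alpha$ times the average error of the votes, for every ground truth and every neutral metric?*

We call this factor the *price* of not knowing the metric.

**Our results.** Without neutrality, the price for $m$ alternatives is exactly $m!$. Neutrality reduces it to $O(m\log m)$. If the average error is replaced by the root mean square error, or by any fixed power mean with exponent $p>1$, we determine the price up to a constant factor: it is $\Theta(m)$. The price is also at most linear for average error when the metric is a neutral ultrametric.

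These results suggest a linear answer in the original model. Our main theorem shows that this is false: there, the price is
$$\Omega\!\left(\frac{m(\log m)^{1/5}}{(\log\log m)^{7/5}}\right).$$
We do not determine the exact power of the logarithm.

The lower bound rests on a fact about permutations that may be of separate interest. Whiston [13] proved that if no member of a subset of $S_m$ lies in the group generated by the others, then the subset has at most $m-1$ elements. We show that no linear bound survives when words are limited in length. There are superlinearly many permutations, say $n$, such that every relation of length at most $n$ uses each of them an even number of times.

**Related work.** Benade, Kahng, and Procaccia [2] adapt the model of [11] to selecting an alternative, again with a known metric. Liu and Moitra [10] handle adversarial votes among samples from a Mallows model. Closest in motivation is the work of Caragiannis, Procaccia, and Shah [5], who show that the most frequent vote is robust to the choice of metric in a probabilistic setting, as the number of votes tends to infinity. Our guarantees concern every finite profile.

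Closest in technique is work on sparsifying Cayley graphs, by Basu et al. [1] and Hsieh et al. [8]. It uses the fact that among more than $\log_2|G|$ elements of a group $G$, one is a short word in the others. This yields spectral sparsifiers with $O(\log^4|G|)$ generators for constant accuracy. Our problem involves arbitrary invariant metrics rather than Laplacians. For $p>1$ its answer lies below $\log|S_m|$, and for $p=1$ it lies above what independent generating sets can certify.

We borrow several tools. Entropy increments of random walks come from Kaimanovich and Vershik [9]; see Benjamini et al. [3] for quantitative uses. Our construction uses the deletion method for hypergraphs of large girth [7], a charging argument in the style of Chiba and Nishizeki [6], and the Gilbert–Varshamov argument for linear codes. Summing displacements over all trajectories is a discrete analogue of Schwartzman's asymptotic cycles [12].

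## 2. Preliminaries

There are $m\ge2$ alternatives. Logarithms are base 2, and $[n]=\{1,\dots,n\}$. A ranking is a bijection from positions to alternatives, so we identify rankings with elements of $S_m$. Renaming the alternatives by $g$ turns $\sigma$ into $g\sigma$. Thus a metric $d$ is *neutral* if $d(g\sigma,g\tau)=d(\sigma,\tau)$ for all $g,\sigma,\tau$.

A profile is a sequence $\pi=(\sigma_1,\dots,\sigma_n)$ of votes. For $p\ge1$, its error with respect to a ground truth $\sigma^*$ is
$$d_p(\pi,\sigma^*)=\Big(\frac1n\sum_{i=1}^n d(\sigma_i,\sigma^*)^p\Big)^{1/p}.$$
The model of [11] is the case $p=1$.

The *price* $\alpha_p(m)$ is the infimum of the numbers $\alpha$ such that every profile, of any size, admits a ranking $\sigma$ with
$$d(\sigma,\sigma^*)\le\alpha\cdot d_p(\pi,\sigma^*)\qquad\text{for all neutral }d\text{ and all }\sigma^*.$$
The output need not be one of the votes. Telling the rule an error bound $t$ would not help it, because the adversary can rescale $d$.

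## 3. Metric-free rules

A rule designed for one metric may have no guarantee at all under another.

**Example 1.** Take $n\ge3$ votes, each obtained from the identity by swapping one adjacent pair, with the $n$ pairs disjoint. The Kemeny rule returns the identity. Now put distinct rankings at distance $\varepsilon\le1$ if they have the same sign, and at distance 1 otherwise. This metric is neutral. If the truth is one of the votes, the average error is below $\varepsilon$, while the Kemeny ranking has error 1.

Some restriction on the metric is also necessary.

**Observation 1.** *If all metrics are allowed, the price for $p=1$ is $m!$.*

**Proof.** A most frequent vote $\sigma$ has frequency at least $1/m!$, so $d_1(\pi,\sigma^*)\ge d(\sigma,\sigma^*)/m!$. Conversely, let $\pi$ contain every ranking once. Put the output at distance 1 from every other ranking, and put all remaining pairs at distance $\varepsilon$. For any other ranking $\sigma^*$, we have $d_1(\pi,\sigma^*)\le1/m!+\varepsilon$. Let $\varepsilon\to0$. □

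### 3.1. Upper bound

Under a neutral metric, the difference between two votes can be applied to any ranking, always at the same cost. We use these differences as the steps of a random walk. Let $X_0,X_1,\dots$ be independent uniformly random votes from $\pi$, and define
$$Y_j=(X_1^{-1}X_2)(X_3^{-1}X_4)\cdots(X_{2j-1}^{-1}X_{2j}),\qquad Z_j=X_0Y_j,$$
with $Y_0$ the identity. Our rule returns a starting vote that the walk largely forgets.

**Lemma 1.** *For every integer $N\ge1$, there are $0\le j<N$ and a vote $\sigma$ such that every $B\subseteq S_m$ satisfies*
$$\Pr[Z_j\in B\mid X_0=\sigma]\ge\tfrac12\quad\Longrightarrow\quad\Pr[Z_j\in B]\ge\tfrac14(m!)^{-2/N}.$$

**Proof.** The variable $Y_{j+1}$ is distributed as $X^{-1}Z_j$ for an independent vote $X$. Hence $H(Y_{j+1})\ge H(Z_j)$, where $H$ denotes entropy. The mutual information between $X_0$ and $Z_j$ is therefore
$$H(Z_j)-H(Y_j)\le H(Y_{j+1})-H(Y_j).$$
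The right-hand sides sum to at most $\log m!$ over $0\le j<N$. Fix $j$ for which the mutual information is at most $(\log m!)/N$.

Let $Q$ be the law of $Z_j$, and let $P_\sigma$ be its law given $X_0=\sigma$. The mutual information is the average, over votes $\sigma$, of the relative entropy $\mathrm{KL}(P_\sigma\|Q)$. Choose a vote minimizing this quantity. Data processing with the partition $\{B,B^c\}$ gives
$$\frac{\log m!}{N}\ge \mathrm{KL}(P_\sigma\|Q)\ge P_\sigma(B)\log\frac1{Q(B)}-1.$$
The claim follows when $P_\sigma(B)\ge1/2$. □

**Theorem 1.** *We have $\alpha_1(m)\le40\lceil2\log m!\rceil$. For $1<p\le2$, we have $\alpha_p(m)\le40\lceil2m/(p-1)\rceil$. For $p\ge2$, we have $\alpha_p(m)\le80m$.*

**Proof.** Since $d_p\ge d_2$ for $p\ge2$, assume $1\le p\le2$. Let $N=\lceil2\log m!\rceil$ if $p=1$, and $N=\lceil2m/(p-1)\rceil$ otherwise. In both cases,
$$(m!)^{2/N}\le2N^{p-1}.\tag{1}$$
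Take $j$ and $\sigma$ from Lemma 1. Their choice involves no metric.

Now fix a neutral $d$ and a truth $\sigma^*$. If $d_p(\pi,\sigma^*)=0$, then $\sigma=\sigma^*$. Otherwise, rescale so that $d_p(\pi,\sigma^*)=1$. The variables $D_i=d(X_i,\sigma^*)$ are independent, with $\mathbb E D_i^p=1$ and $\mathbb E D_i\le1$. For every ranking $y$, neutrality gives
$$d(y,yX_i^{-1}X_{i+1})=d(X_i,X_{i+1})\le D_i+D_{i+1}.$$
Consequently,
$$d(X_0,Z_j)\le\sum_{i=1}^{2j}D_i,\qquad d(\sigma^*,Z_j)\le\Sigma:=\sum_{i=0}^{2N-1}D_i.$$

Let $B$ be the ball of radius $4N$ around $\sigma$. The first inequality and Markov's inequality give $\Pr[Z_j\in B\mid X_0=\sigma]\ge1/2$. By Lemma 1 and (1),
$$\Pr[Z_j\in B]\ge\tfrac18N^{1-p}.\tag{2}$$

Put $b=34N$. Some summand of $\Sigma$ exceeds $b$ with probability at most $2Nb^{-p}$. Each truncated variable $\min(D_i,b)$ has mean at most 1 and second moment at most $b^{2-p}$. By Chebyshev's inequality, the truncated sum exceeds $2N+b$ with probability at most $2Nb^{-p}$. Thus
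$$\Pr[\Sigma>36N]\le4Nb^{-p}<\tfrac18N^{1-p}.$$
Comparing with (2), some outcome has both $Z_j\in B$ and $\Sigma\le36N$. The triangle inequality gives $d(\sigma,\sigma^*)\le40N$. □

### 3.2. Lower bounds

A lower bound must defeat every output, including rankings outside the profile. For a nonempty $I\subseteq[n]$ and an integer $k\ge1$, let $\mathcal R_k(I)$ be the set of values of the *alternating words*
$$\sigma_{i_0}\sigma_{i_1}^{-1}\sigma_{i_2}\cdots\sigma_{i_{2k-1}}^{-1}\sigma_{i_{2k}},\qquad i_0,\dots,i_{2k}\in I.$$
Indices may repeat, so the values of shorter alternating words are included.

**Lemma 2.** *If $\sigma\notin\mathcal R_k(I)$, there are a neutral metric $d$ and a ranking $\sigma^*$ such that*
$$d(\sigma,\sigma^*)=k,\qquad d_p(\pi,\sigma^*)^p\le1+\frac{n-|I|}{n}\,k^p.$$

**Proof.** Form the graph on $S_m$ that joins $y$ to $y\sigma_i^{-1}\sigma_j$ for all $i,j\in I$. Let $d$ be the minimum of $k$ and the graph distance, where the latter is infinite between components. This is a neutral metric.

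Take $\sigma^*=\sigma_i$ for some $i\in I$. Every ranking within $k$ steps of $\sigma^*$ belongs to $\mathcal R_k(I)$, so $d(\sigma,\sigma^*)=k$. Votes indexed by $I$ have error at most 1, and all others have error at most $k$. □

Random votes already give a matching lower bound for $p>1$.

**Theorem 2.** *For every fixed $p\ge1$ and all sufficiently large $m$, we have $\alpha_p(m)\ge\frac12\lfloor m/(10p)\rfloor$. Hence $\alpha_p(m)=\Theta(m)$ for every fixed $p>1$.*

**Proof.** Let $k=\lfloor m/(10p)\rfloor$ and $n=\lceil(2k+1)k^p\rceil\le m^{2p}$. Choose $n$ independent uniformly random rankings.

Multiplying every vote on the left by $g$ preserves their joint law, and multiplies each alternating word on the left by $g$. Each such word is therefore uniformly distributed, even if it repeats indices. Two words with disjoint index sets are independent, so they agree with probability $1/m!$. The number of pairs of words of length $2k+1$ is at most
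$$n^{4k+2}\le m^{0.8m+4p}<m!.$$
We can thus fix a profile in which no two such words with disjoint index sets agree.

Consider any output $\sigma$. If $\sigma\notin\mathcal R_k([n])$, take $I=[n]$. Otherwise, choose a word with value $\sigma$, and let $I$ consist of the indices it does not use. In both cases $\sigma\notin\mathcal R_k(I)$ and $n-|I|\le2k+1<n$. Lemma 2 gives $d(\sigma,\sigma^*)=k$ and $d_p(\pi,\sigma^*)\le2$. □

For average error, the linear bound is not the truth. This is our main result.

**Theorem 3.** $\displaystyle \alpha_1(m)=\Omega\!\left(\frac{m(\log m)^{1/5}}{(\log\log m)^{7/5}}\right).$

We deduce it from the next theorem, which is proved in Section 4. A *relation* among permutations $\sigma_1,\dots,\sigma_n$ is a word in the letters $\sigma_e^{\pm1}$ whose value is the identity. The *multiplicity* of an index $e$ is the number of its occurrences, with either sign.

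**Theorem 4.** *For all sufficiently large $m$, there are $\sigma_1,\dots,\sigma_n\in S_m$, with*
$$n=\Omega\!\left(\frac{m(\log m)^{1/5}}{(\log\log m)^{7/5}}\right),$$
*such that every index has even multiplicity in every relation of length at most $n$.*

**Proof of Theorem 3.** Use these permutations as the profile, and let $k=\lfloor(n-2)/4\rfloor$. Consider any output $\sigma$. If $\sigma\notin\mathcal R_k([n])$, take $I=[n]$.

Otherwise, $\sigma$ is the value of a word of odd length $2k+1$, in which some index $e$ has odd multiplicity. Take $I=[n]\setminus\{e\}$. If $\sigma$ belonged to $\mathcal R_k(I)$, its two representations would give a relation of length $4k+2\le n$ with odd multiplicity at $e$. This is impossible.

In either case, Lemma 2 gives $d(\sigma,\sigma^*)=k$ and $d_1(\pi,\sigma^*)\le1+k/n\le2$. Hence $\alpha_1(m)\ge k/2$. □

## 4. Permutations that remember parity

Each permutation will have two parts. The first rotates a cycle in a sparse set system. We show that a short relation among these rotations has few indices of odd multiplicity. The second part records the syndrome of a binary code, which rules out the few that remain.

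For a small absolute constant $c>0$, set
$$q=\lfloor m/3\rfloor,\qquad K=\left\lfloor\frac{c(\log m)^{1/5}}{(\log\log m)^{7/5}}\right\rfloor,\qquad n=Kq,$$
$$\lambda=\lceil100\log K\rceil,\quad M=\lambda K,\quad s=\lambda M^2,\quad w=\lfloor q/s^2\rfloor,\quad T=\lceil n/w\rceil.$$
The cycles will have length $s$, and a relation will be cut into at most $T$ windows of at most $w$ letters each.

Throughout, $m$ is sufficiently large, and hence so is $K$. We have $T\le2Ks^2=2K^5\lambda^6$. Therefore
$$(2T+1)\log(2Ks^2)=O(K^5\log^7K)=O(c^5\log m),$$
with absolute implied constants. Choose $c$ small enough that
$$(2Ks^2)^{2T+1}\le\sqrt q.\tag{3}$$

The *incidence graph* of sets $C_1,\dots,C_n\subseteq[q]$ is the bipartite graph that joins each index $e$ to the points of $C_e$.

**Lemma 3.** *There are sets $C_1,\dots,C_n\subseteq[q]$, each of size $s$, such that:*

1. *their incidence graph has no cycle of length at most $4T$;*
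2. *any $u\le w$ of them cover at least $(s-\lambda)u$ points.*

**Proof.** Choose $2n$ independent uniformly random $s$-subsets of $[q]$. The expected number of cycles of length $2j$ is at most
$$(2n)^jq^j(s/q)^{2j}=(2Ks^2)^j.$$
By (3) and Markov's inequality, with probability $1-o(1)$ there are at most $n$ cycles of length at most $4T$.

Next fix $u$ indices, where $1\le u\le w$, and put $x=s^2u/q\le1$. Reveal the $su$ elements of their sets one at a time. Conditionally on the past, each repeats an earlier point with probability at most $su/q$. The probability of at least $\lambda u$ repetitions is thus at most
$$\binom{su}{\lambda u}\Big(\frac{su}{q}\Big)^{\lambda u}\le\Big(\frac{3x}{\lambda}\Big)^{\lambda u}\le\Big(\frac x2\Big)^{\lambda u}.$$
There are at most $(6n/u)^u=(6Ks^2/x)^u$ choices of the indices. So the second property fails with probability at most
$$\sum_{u\ge1}(6Ks^2\,2^{-\lambda})^u=o(1),$$
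because $2^\lambda\ge K^{100}$.

Fix an outcome for which both good events hold. Delete one set from each short cycle, and keep $n$ of the remaining sets. □

Let $\gamma_e$ be an $s$-cycle on $C_e$ that fixes all other points of $[q]$. The *exponent sum* $z_e$ of a word is the number of letters $\gamma_e$ minus the number of letters $\gamma_e^{-1}$.

**Lemma 4.** *In a relation of length at most $n$ among $\gamma_1,\dots,\gamma_n$, at most $5n/M$ indices have nonzero exponent sum.*

**Proof.** Place a token on every point, and apply the letters one at a time in the order in which they act. A letter with index $e$ moves the $s$ tokens currently on $C_e$. At the end, every token is back at its starting point.

A *ride* of a token is a maximal sequence of its consecutive moves that have the same index. Letters that do not move the token do not interrupt a ride. Cut the word into at most $T$ consecutive windows of at most $w$ letters. Call a ride *rushed* if its first move is in the same window as the token's preceding move. Any other ride starts with the token's first move in some window, so each token has at most $T$ rides that are not rushed.

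**Step 1: There are at most $2\lambda n$ rushed rides.** Fix a window. List its indices as $e_1,\dots,e_u$, so that their multiplicities in the window satisfy $\mu_1\ge\dots\ge\mu_u$. The *owner* of a point is the first index in this list whose set contains it. Let $a_i$ be the number of points of $C_{e_i}$ that $e_i$ does not own. Since $u\le w$, Lemma 3 gives
$$\sum_{i\le j}a_i=sj-\Big|\bigcup_{i\le j}C_{e_i}\Big|\le\lambda j\qquad(j\le u).$$
With $\mu_{u+1}=0$, summation by parts yields
$$\sum_i\mu_i(a_i-\lambda)=\sum_j(\mu_j-\mu_{j+1})\sum_{i\le j}(a_i-\lambda)\le0.\tag{4}$$

Suppose that a rushed ride starts in this window at a point $v$. One letter brings the token to $v$, and another takes it away. These two letters have different indices, and are consecutive among the letters whose sets contain $v$. Together with $v$, they determine the ride.

At least one of the two letters has an index other than the owner of $v$. Moreover, each letter belongs to at most two consecutive pairs at $v$. Hence at most $2\sum_i\mu_i a_i$ rushed rides start in the window. By (4), this is at most $2\lambda\sum_i\mu_i$. Summing over the windows proves the claim.

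Call a token *busy* if it has more than $2T$ rides. More than half of the rides of a busy token are rushed. Consequently,
$$\text{busy tokens have at most }4\lambda n\text{ rides in total.}\tag{5}$$

**Step 2: Other tokens have no net displacement.** The *displacement* of a token along $e$ is the number of its moves by $\gamma_e$ minus the number of its moves by $\gamma_e^{-1}$. We claim that this is zero whenever the token is not busy and $e$ has multiplicity less than $s$ in the whole word.

Record each ride by its starting point, its index, and its ending point. The rides of the token then form a closed walk of length at most $4T$ in the incidence graph. By Lemma 3, the edges of this walk form a tree. A closed walk in a tree traverses each edge equally often in both directions. So, for every $v\in C_e$, the token starts as many $e$-rides at $v$ as it ends there.

Identify $C_e$ with $\mathbb Z_s$ so that $\gamma_e$ adds 1. Modulo $s$, the displacement along $e$ is the sum of the ending points of the $e$-rides minus the sum of their starting points. It is therefore a multiple of $s$. Its absolute value is less than $s$, so it is zero.

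**Step 3: Counting indices.** At most $n/M$ indices have multiplicity at least $M$. Consider any other index $e$ with $z_e\ne0$.

Each letter with index $e$ moves exactly $s$ tokens, so the displacements of all tokens along $e$ sum to $sz_e$. Since $M\le s$, Step 2 shows that only busy tokens contribute. A single $e$-ride contributes at most $M$ in absolute value. Busy tokens therefore have at least $s/M=\lambda M$ rides with index $e$. By (5), there are at most $4n/M$ such indices, and the lemma follows. □

**Proof of Theorem 4.** Let $r=5n/M=5q/\lambda$. The number of nonempty subsets of $[n]$ of size at most $r$ is at most
$$(3n/r)^r=(3K\lambda/5)^{5q/\lambda}\le K^{10q/\lambda}\le2^{q/10}.$$
For independent uniform vectors $b_1,\dots,b_n\in\mathbb F_2^q$, each nonempty subset sums to zero with probability $2^{-q}$. We can therefore fix vectors such that no nonempty set of at most $r$ of them sums to zero.

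Set aside $q$ disjoint pairs of points outside $[q]$, which is possible because $3q\le m$. Let $\sigma_e$ act as $\gamma_e$ on $[q]$, swap the $i$-th pair exactly when the $i$-th coordinate of $b_e$ is 1, and fix all remaining points.

Take a relation of length at most $n$ among the $\sigma_e$, and let $R$ be its set of indices of odd multiplicity. These indices have nonzero exponent sums. Restricting to $[q]$ and applying Lemma 4 gives $|R|\le r$. Restricting to the pairs gives $\sum_{e\in R}b_e=0$. Hence $R$ is empty. Finally, $n=Kq$ has the required size. □

## 5. Discussion

**Ultrametrics.** The metric in Example 1 is an ultrametric, and one might try to prove Theorem 3 with metrics of the same kind. This cannot work: for neutral ultrametrics and average error, the price is at most $3m/2$.

To see this, let $h$ be the largest number of subgroups in a strictly decreasing chain in $S_m$. Cameron, Solomon, and Turull [4] showed that $h=\lceil3m/2\rceil-\beta(m)\le3m/2$, where $\beta(m)$ is the number of ones in the binary expansion of $m$. Call a left coset of a subgroup *heavy* if it contains more than a $1-1/h$ fraction of the votes. Any $h$ heavy cosets intersect.

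A minimal family of $j$ cosets with empty intersection gives a strictly decreasing chain of $j$ subgroups, by starting from $S_m$ and intersecting with the first $j-1$ cosets in turn. Thus $j\le h$, and so all heavy cosets share a ranking $\sigma$. Under a neutral ultrametric, the ball of radius $h\cdot d_1(\pi,\sigma^*)$ around $\sigma^*$ is a left coset. It is heavy by Markov's inequality, so it contains $\sigma$.

**Randomization and complexity.** Computing the relative entropies in Lemma 1 directly takes time polynomial in $n$ and $m!$. However, most votes are good outputs. For $0<\delta<1$, replace $N$ by $\lceil N/\delta\rceil$ when choosing $j$. By Markov's inequality, all but a $\delta$ fraction of the votes then have relative entropy at most $(\log m!)/N$. The proof of Theorem 1 gives each of them the factor $40\lceil N/\delta\rceil$. A uniformly random vote therefore has this guarantee with probability at least $1-\delta$, for all neutral metrics and ground truths simultaneously. We do not know a deterministic polynomial-time rule that matches Theorem 1.

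**The remaining gap.** For average error, $\alpha_1(m)/m$ lies between $(\log m)^{1/5-o(1)}$ and $O(\log m)$. The lower bound is asymptotic, and it improves on the linear one only for very large $m$. We see no reason to expect the exponent $1/5$ to be optimal. Constructing $m(\log m)^{1-o(1)}$ permutations with the property in Theorem 4 would determine the exponent.
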